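# On the number of real generalized eigenvalues of a pencil of Hankel random matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential interpolation problem is considered for $n$ samples of a real noise with a spherical distribution and no atom at the origin, for instance real Gaussian white noise. It is proved that the expected number of real generalized eigenvalues of the associated Hankel pencil, that is, of real Padé poles, is $(4/\pi^2+o(1))\log n$. The limit of the expected counting measure of the eigenvalues away from the unit circle is also found in closed form. Its component on the real axis has density $2/(\pi^2|1-x^2|)$.

*Key words*: Padé approximants; condensed density; real zeros; Kac–Rice formula.

*MSC*: 15B52, 60B20, 41A21

## Introduction

Given $n=2p$ numbers $a_0,\dots,a_{n-1}$, the exponential interpolation problem asks for weights $\gamma_j$ and nodes $\zeta_j$ such that
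$$a_k=\sum_{j=1}^p\gamma_j\zeta_j^k,\qquad k=0,\dots,n-1 .$$
For generic data the nodes are the generalized eigenvalues of the pencil formed by the Hankel matrices $U_1=(a_{i+j+1})$ and $U_0=(a_{i+j})$, $0\le i,j<p$. They are also the poles of the Padé approximant of order $p$ to $\sum a_kz^{-k-1}$. For random data they are described by the condensed density $h_n$, where $p\,h_n$ is the expected counting measure of the nodes.

Measured data are often real. The nodes then split into conjugate pairs, which represent oscillations, and real numbers, which represent growth or decay, possibly with alternating sign. We ask how many real nodes are produced by noise alone, and where they lie. This is the reference against which an estimated decay rate has to be judged.

Complex Gaussian white noise was studied in [3]. In [2] Barone showed that all complex spherical noises with a density have the same condensed density, which is rotation invariant, and gave an integral representation of it. In that setting there are almost surely no real nodes. The experiments of Bessis and Perotti [4] on concentration near the unit circle include real Gaussian data. Dostoglou and Valettas [6] proved clustering theorems for approximants in which one degree is much larger than the other. Fournier and Pichot du Mézeray [9] noted that for real data some of the poles lie on the real axis, as happens for the roots of random polynomials. We know of no published estimate of their number.

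Two classical results suggest different orders of magnitude. A $p\times p$ pencil with independent standard Gaussian entries has on average about $\sqrt{\pi p/2}$ real eigenvalues [7]. A polynomial of degree $n$ with independent standard Gaussian coefficients has on average about $(2/\pi)\log n$ real roots [12].

In the following we prove that, if $(a_0,\dots,a_{n-1})$ is real, spherical and almost surely nonzero, the number $N_n$ of real nodes satisfies
$$E[N_n]\sim\frac4{\pi^2}\log n .$$
We also compute the limit of $p\,h_n$ off the unit circle, both on and off the real axis (Theorem 8).

The Padé denominator is not Gaussian, and we do not evaluate the Kac–Rice integral for its real roots directly. We count instead pairs of roots with signs. The signed count is the integral of a closed form, which can be computed from the invariance of white noise under reparametrizations of the unit circle. The unsigned count is then recovered because the signs alternate. The use of reparametrizations is modelled on Johansson's proof of the strong Szegő theorem [11]. Sign variables were used for other real root problems in [13, 14].

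Section 1 contains the proofs, with the main result at its end. Section 2 gives some numerical values and a check for $n=4$.

## 1. The condensed density of the Padé poles of a real noise

The nodes depend only on the direction of the data vector, which is uniform under our hypothesis. We may therefore assume that $a_k$, $k\in\mathbb Z$, are independent real standard Gaussian variables.

Let $\mathbb T$ be the unit circle, with $\xi=e^{i\theta}$, $|\theta|\le\pi$, and $d\mu=d\theta/2\pi$. For $f=\sum f_k\xi^k$ analytic near $\mathbb T$, put $L(f)=\sum f_ka_k$ and $\|f\|=\max_{\mathbb T}|f|$. We call $f$ real if all $f_k$ are real. For real $g\not\equiv0$, put $L_g(f)=L(gf)$ and $w(\xi)=g(\xi)g(1/\xi)$. Then
$$E[L_g(f)L_g(h)]=(f,h)_w:=\int f(\xi)h(1/\xi)\,w\,d\mu .$$
The law of $L_g$ depends only on $w$ and is invariant under the *reversals* $f\mapsto\xi^kf(1/\xi)$.

A vector $b$ is identified with the functional $\xi^k\mapsto b_k$. Its *denominator* of degree $p$ is the monic polynomial $q$ of that degree with $b(qh)=0$ for $\deg h<p$. If $b$ has a density, then almost surely every solution of these equations of degree at most $p$ is a multiple of $q$. The nodes are the zeros of the denominator of $L$.

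Throughout, $p$ is large, $\lambda=\log p$, and $C$ denotes constants independent of $p$. A *filter* is a real product $g$ of at most eight factors $(\xi-z_j)^{\pm1}$, with zeros in $|z|\le3$ and poles in $|z|\le1-1/p$. For a filter, the covariance matrix of $O(p)$ consecutive moments $L_g(\xi^k)$ has its eigenvalues in $[p^{-C},p^C]$. The lower bound holds because a polynomial of degree $O(p)$ has at most half of its squared $L^2$ norm on a set of measure $1/(Cp)$.

**Theorem 1.** *Let $b\in\mathbb R^{2p}$ be centered Gaussian, with covariance eigenvalues in $[1,\Lambda^2]$ and denominator $q$. Let $\xi_1,\dots,\xi_n$ be the $n$-th roots of unity and $\beta=1/20$. If $|z|<1$, $|s|=1$, and $e$ is a polynomial of degree at most $p$ with $e(z)=1$, then*
$$E\left|\frac{q(s)}{q(z)}-e(s)\right|^\beta\le C\Lambda^\beta\sum_j|e(\xi_j)|^\beta\left|\frac{s-z}{\xi_j-z}\right|^{\beta/2}.$$

*Proof.* Let $H_{ij}=b((\xi-z)\xi^{i+j})$ for $0\le i,j<p$, and $K(s,t)=\sum(H^{-1})_{ij}s^it^j$. Write $q/q(z)-e=(\xi-z)q_1$. The equations for $q$ give
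$$q_1(s)=-b\big(eK(s,\cdot)\big)=-\sum_jc_j\,e(\xi_j)K(s,\xi_j),\tag{1}$$
where $c_j=n^{-1}\sum_kb_k\xi_j^{-k}$, so that $E|c_j|^2\le\Lambda^2/n$.

For $s,t\in\mathbb T$ let $v_s=(s^k)_{k<n}$, a vector of length $\sqrt n$. Then
$$\partial_{v_s}\partial_{v_t}\log\det H=-(s-z)(t-z)K(s,t)^2 .$$
Let $\mathcal S$ be the span of the real and imaginary parts of $v_s$ and $v_t$. Write $b$ as a standard Gaussian vector in $\mathcal S$ plus an independent remainder, and condition on the remainder. Vectors in $\mathcal S$ change $H$ by matrices of rank at most 4. Hence $\det H$ becomes a polynomial $f$ of degree at most 4 in at most 4 standard Gaussian variables.

The Carbery–Wright inequality [5] gives $\Pr(|f|\le\epsilon\|f\|_{L^2})\le C\epsilon^{1/4}$, so $E(\|f\|_{L^2}/|f|)^{1/5}\le C$. The first two derivatives of $f$ have $L^2$ norms at most $C\|f\|_{L^2}$. By the Cauchy–Schwarz inequality,
$$E|K(s,t)|^{2\beta}\le C\left(\frac{n}{|s-z||t-z|}\right)^\beta .$$
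The claim follows from (1), the subadditivity of $|\cdot|^\beta$, and the Cauchy–Schwarz inequality again. $\Box$

Take $e=1$ and use $\|q\|\le\sum_j|q(\xi_j)|$. For the denominator of $L_g$, with $g$ a filter, we get
$$E\big(\|q\|/|q(z)|\big)^\beta\le p^C/(1-|z|),\qquad|z|<1 .\tag{2}$$
Now integrate the nonpositive function $\log|q(z)|-\log\|q\|-p\log^+|z|$ against $\Delta\psi$, using (2) inside $\mathbb T$ and its reversal outside. For $\psi\in C^2_c(\mathbb C)$ this gives
$$\Big|E\sum_{q(\zeta)=0}\psi(\zeta)-p\int\psi\,d\mu\Big|\le C\int|\Delta\psi|\log\frac p{1-\min(|z|,1/|z|)}\,dA ,\tag{3}$$
where $dA$ is area measure. Both estimates hold equally for degrees that differ from $p$ by at most 2.

**Theorem 2.** *For $2\le M\le p/4$, the expected number of nodes in $[1-M/p,1]$ is at most $C\log^2M$.*

*Proof.* Let $x=1-\delta$ with $1/p\le\delta\le1/2$. Put $e_0=\sum_{0\le k<1/(40\delta)}\xi^k$ and $e=(e_0/e_0(x))^{40}$. Then $\deg e\le p$, and $|e|^\beta\le C\delta^2/|\xi-x|^2$ on $\mathbb T$. Theorem 1 gives $E|q(s)/q(x)|^\beta\le Cp|s-x|$. Hence
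$$E\log|q(s)/q(x)|\le20\log(Cp|1-xs|),\qquad s\in\mathbb T .$$
Apply Poisson's inequality to $q$ inside $\mathbb T$ and to $q(z)/z^p$ outside. We obtain $E\log|q(z)/q(x)|\le C\log(2p\delta)$ whenever $|z-x|\le2\delta$ and $|z|\le1+1/p$.

By Jensen's formula, the disc $|z-x|\le\delta/2$ contains on average at most $C\log(2p\delta)$ nodes. For $\delta=1/p$ the same is true of the disc $|z-x|\le\delta$. Summing over $\delta=2^j/p$ proves the claim. $\Box$

We now describe the set of moments on which two zeros are prescribed. For $b\in\mathbb R^{2r+2}$ consider the $(r+1)\times(r+2)$ matrix $(b_{i+j})$. Let $V$ be the set where its rank is $r$, and $V'$ the set where its rank is smaller. The set $V'$ consists of the real points of the cone over the variety of $(r-1)$-secant planes to the rational normal curve [10, Prop. 9.7]. Its dimension is therefore at most $2r-2$.

For $b\in V$ there is a real polynomial $Q\ne0$ of degree at most $r$, unique up to a factor, with
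$$b(Qh)=0\qquad\text{for }\deg h\le r+1 .\tag{4}$$
It spans the left kernel of the matrix, while $Q$ and $\xi Q$ span the right kernel. Hence $V$ is a smooth cone of codimension 2, with conormal frame $(Q^2,\xi Q^2)$. This frame orients the normal space independently of the factor in $Q$. The reversal $b_k\mapsto b_{2r+1-k}$ preserves $V$ and exchanges the two vectors of the frame.

Let $\varphi_w$ be the density of $b=(L_g(\xi^k))_{0\le k\le2r+1}$. For a function $\Psi(L_g,Q)$ homogeneous of degree 4 in $Q$, define
$$\langle\Psi\rangle_w=\int_VE[\Psi\mid b]\,\frac{\varphi_w(b)}{|Q^2\wedge\xi Q^2|}\,d\mathrm{vol}(b),$$
where the denominator is the area spanned by the two coefficient vectors. The bracket is invariant under reversal. The integrals below converge because $V\cup V'$ is an algebraic cone and $\|Q\|^4/|Q^2\wedge\xi Q^2|$ is bounded.

For an operator $A$, with functions acting by multiplication, put
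$$\nu(A)=\big(L_g(AQ^2),\,L_g(A\xi Q^2)\big),$$
and write $\nu\wedge\nu'$ for the determinant of two such vectors. The main quantities are
$$F(z)=L_g\Big(\frac{Q^2}{\xi-z}\Big),\qquad G_w(x,y)=\langle F(x)F(y)\rangle_w,\qquad m_w(\theta)=w(e^{i\theta})\sin\theta\,\big\langle|Q(e^{i\theta})|^4\big\rangle_w .$$
The function $m_w$ is odd, and does not change if $w$ is multiplied by a constant. By (4),
$$\nu(1)=0,\qquad\nu\big(1/(\xi-z)\big)=F(z)\,(1,z).\tag{5}$$

Let $g_t$ be a smooth family with $t\in\mathbb R^2$, and let $b(t)$ be the corresponding moments. Almost surely $b(t)$ avoids $V'$ and meets $V$ transversally. By the Kac–Rice formula (see [1]), the expected number of intersections, counted with the sign of the Jacobian, is the integral of the 2-form
$$\Omega=\big\langle\nu(\partial_1g/g)\wedge\nu(\partial_2g/g)\big\rangle_w\,dt_1\wedge dt_2 .$$
The unsigned count is obtained by taking the absolute value inside the bracket. These facts follow from Sard's theorem and the area formula, because locally in $t$ finitely many of the $a_k$ already map onto $\mathbb R^{2r+2}$.

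**Theorem 3.** *(a) We have $\Omega=d\alpha$ for a smooth 1-form $\alpha$. Wherever $g_t$ has no zero on $\mathbb T$,*
$$\alpha=-\int m_w(\theta)\,d_t\arg g_t(e^{i\theta})\,d\mu .$$
*(b) Let $X,Y$ be differential operators with coefficients analytic near $\mathbb T$ that are skew for $(\cdot,\cdot)_w$. Then*
$$\langle\nu(X)\wedge\nu(Y)\rangle_w=\big\langle([X,Y]Q^2,\xi Q^2)_w\big\rangle_w .$$

*Proof.* Let $T=\frac12\sum T_{ij}\,db_i\wedge db_j$ be the current of integration on $V$, so that $\Omega=E[b^*T]$. It is tempered and changes sign under reversal. Its boundary is a locally flat chain of dimension $2r-1$ supported in $V'$. A flat $k$-chain whose support has zero $k$-dimensional measure vanishes [8, 4.1.20]. Hence $dT=0$.

Convolve $T$ with a narrow isotropic Gaussian. The identities to be proved pair $T$ with Schwartz functions depending smoothly on $t$, so they pass to the limit. We may thus assume that $T$ is smooth and of polynomial growth. Then $T=dP$, where
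$$P_j(b)=\sum_i\int_0^1v\,b_iT_{ij}(vb)\,dv ,$$
and $P$ also changes sign under reversal. Let $\Sigma(t)$ be the covariance of $b(t)$. For any smooth centered Gaussian family, integration by parts gives
$$E[b^*P]=\sum E[\partial_iP_j]\,E[b_i\,db_j]=\alpha+\alpha',$$
$$\alpha=\tfrac12\sum E[T_{ij}]\,E[b_i\,db_j],\qquad\alpha'=\tfrac12\sum E[\partial_iP_j]\,d\Sigma_{ij}.$$
Therefore $\Omega=d\alpha+d\alpha'$.

In case (a), $\Sigma$ and $d\Sigma$ are symmetric Toeplitz matrices and commute with reversal. The matrix $E[\partial_iP_j]$ anticommutes with it, so $\alpha'=0$. With $\phi=d_tg/g$,
$$\alpha=\tfrac12\big\langle(Q^2,\phi\xi Q^2)_w-(\xi Q^2,\phi Q^2)_w\big\rangle_w=-\int m_w\,\Im\phi\,d\mu .$$

In case (b), by bilinearity we may take $X$ and $Y$ real. Put $b_k(t)=L_g((1+t_1X+t_2Y)\xi^k)$. At $t=0$ we have $d\Sigma=0$, so there $\Omega=\frac12\sum E[T_{ij}]E[db_i\wedge db_j]$. This says
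$$\langle\nu(X)\wedge\nu(Y)\rangle_w=\big\langle(XQ^2,Y\xi Q^2)_w-(X\xi Q^2,YQ^2)_w\big\rangle_w ,$$
and skewness gives the claim. $\Box$

We record two consequences of (a). Put
$$\pi_z=(\xi-z)(\xi-\bar z),\qquad\sigma_z(\theta)=\frac{\sin\theta}{1-2z\cos\theta+z^2},\qquad\phi_z=\frac1{\xi-z}-\frac\xi{1-z\xi}=-2i\sigma_z .$$

First take the family $g\pi_z$ with $\Im z>0$. Its moments lie in $V\cup V'$ exactly when $\pi_z$ divides the denominator of degree $r+2$ of $L_g$. By (5), the Jacobian off $\mathbb T$ is $-4\Im z\,|F(z)|^2$. The zeros of that denominator in the upper half plane therefore have the smooth intensity $-d\alpha$. Off $\mathbb T$,
$$-d\alpha=4\Im z\;G_{w|\pi_z|^2}(z,\bar z)\,dA,\qquad\alpha=-2\Re\Big(dz\int\sigma_z\,m_{w|\pi_z|^2}\,d\mu\Big).\tag{6}$$

Next take the family $e^{is\chi}g_t$, with $s,t\in\mathbb R$ and $\chi(\theta)$ odd, real valued and analytic. The resulting identity is linear in $\chi$, so it extends to $\chi=\sigma_z$:
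$$\frac d{dt}\int\sigma_z\,m_{w_t}\,d\mu=-\tfrac12\big\langle\nu(\phi_z)\wedge\nu(\dot g_t/g_t)\big\rangle_{w_t}.\tag{7}$$

In the rest of this section $p-2\le r\le p$. We work near a point $x_0=1-\delta\in[0,1)$ such that
$$M:=p\delta\ge\exp(\lambda^{1/3}).\tag{8}$$
All estimates are uniform in $x_0$. We write $A\preceq B$ if $|A|\le\lambda^CB$. By (8), $M$ exceeds every fixed power of $\lambda$.

**Theorem 4.** *Let $g$ be a filter with at most six factors. Put $Z=\sum_{k\in\mathbb Z}|L_g(\xi^k)|/(1+k^2)$ and $\mathcal B=\{\|Q\|>e^{\lambda^2}|Q(x_0)|\}$. Then*
$$|m_w|\le Cp,\qquad\langle\|Q\|^4Z^2\rangle_w\le p^C,\qquad\langle\|Q\|^4Z^2\,1_{\mathcal B}\rangle_w\le p^Ce^{-\lambda^2/40}.$$

*Proof.* Fix $s=e^{i\theta}$ with $0<\theta<\pi$, and condition on the $2r$ moments $b(\pi_s\xi^k)$, $0\le k<2r$. Then $b$ ranges over a plane $b'+2\Re(cv_s)$, $c\in\mathbb C$. The conditional density of $c$ is at most
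$$k_w:=v_s^*\Sigma^{-1}v_s=\sup_{\deg f\le2r+1}\frac{|f(s)|^2}{\int|f|^2w\,d\mu}\le p^C .$$
At a point of $V$ in this plane, $Q$ is a multiple of the denominator $Q_s$ of degree $r$ of $L_{g\pi_s}$. For this $Q$, the affine map $c\mapsto(b(Q^2),b(\xi Q^2))$ has Jacobian of modulus $4|Q(s)|^4\sin\theta$. So there is at most one transversal intersection. For any scale invariant set $\mathcal A$ of polynomials, the area formula gives
$$4\sin\theta\,\big\langle|Q(s)|^4\,1_{\mathcal A}\big\rangle_w\le k_w\Pr(Q_s\in\mathcal A).\tag{9}$$

On $\mathbb T$, the functions $gf$ have the same moduli as elements of the model space of one finite Blaschke product. Its zeros are the poles of $g$, together with $O(p)$ zeros at the origin. On the diagonal, the reproducing kernel of this space is the sum of the Poisson kernels of these zeros. Hence $w(s)k_w\le Cp$, and (9) gives $|m_w|\le Cp$.

Bernstein's inequality gives $\|Q\|^4\le p^C\int_0^\pi|Q|^4\sin\theta\,d\theta$. By (9) and (2),
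$$\langle\|Q\|^4\rangle_w\le p^C,\qquad\langle\|Q\|^41_{\mathcal B}\rangle_w\le p^Ce^{-\lambda^2/20}.$$
Moreover $E[Z^4\mid b]\le p^C(1+b^T\Sigma^{-1}b)^2$. Since $V$ is a cone, $b^T\Sigma^{-1}b$ has the $\chi^2_{2r}$ law under the normalized measure $\langle\|Q\|^4\,\cdot\,\rangle_w$. Thus $\langle\|Q\|^4Z^4\rangle_w\le p^C$, and the Cauchy–Schwarz inequality finishes the proof. $\Box$

Introduce the coordinate $u$ by $z=(u+x_0)/(1+x_0u)$. Let $W(\rho)$ be the disc $|u|\le\rho$, and let $W=W(1-\lambda^{-3})$. For $z,z'\in W(1-\lambda^{-4})$, each of
$$1-|z|,\qquad|1-z|,\qquad|1-zz'|,\qquad|z-z'|/|u-u'|$$
lies between $\lambda^{-C}\delta$ and $\lambda^C\delta$. Also $1/|e^{i\theta}-z|\preceq1/(\delta+|\theta|)$.

**Theorem 5.** *Let $g$ be a filter with at most six factors and all $z_j\in W$. Put $\kappa=r+\frac12$. Then $\langle\max_W|F|^2\rangle_w\preceq\delta^{-3}$, and for $x,y\in W$*
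$$(y-x)G_w(x,y)-\frac1\kappa\int(\sigma_y\sigma_x'-\sigma_x\sigma_y')\,m_w\,d\mu\ \preceq\ \frac1{M\delta^2},$$
*where primes denote derivatives in $\theta$.*

*Proof.* For $j=0,\dots,3$ let
$$W_j=W(1-\lambda^{-3}+j\lambda^{-5}),\qquad\mathcal M_j=\big\langle\max\nolimits_{W_j}|F|^2\big\rangle_w .$$
For $x,y\in W_2$ consider
$$X=\phi_x,\qquad Y=\phi_y(\xi\partial_\xi-\kappa)+e,\qquad e=\frac{\xi\,\partial_\xi(\phi_yw)}{2w}.$$
Both operators are skew, by $\phi_z(1/\xi)=-\phi_z(\xi)$ and an integration by parts. Their commutator is multiplication by $-\phi_y\,\xi\partial_\xi\phi_x$. Theorem 3(b) gives
$$\langle\nu(X)\wedge\nu(Y)\rangle_w=-4\int\sigma_y\sigma_x'\,m_w\,d\mu .\tag{10}$$

We evaluate the left side. Let $\tilde F(z)=L_g(\xi^2Q^2/(1-z\xi))$, which is the image of $F$ under reversal. By (4) and (5),
$$\nu(X)=F(x)(1,x)-\tilde F(x)(x,1).\tag{11}$$
The rational function $e$ is invariant under $\xi\mapsto1/\xi$, and its poles in the unit disc are among $y$ and the $z_j$. Let $e_+$ be the sum of its principal parts there. Up to an additive constant, $Y$ is the sum of
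$$Y_+=(\xi-y)^{-1}(\xi\partial_\xi-\kappa)+e_+$$
and its conjugate under the reversal $f\mapsto\xi^{2\kappa}f(1/\xi)$.

Put $R_Q(z)=L_g(Q/(\xi-z))$. By (4), $L_g(Qh/(\xi-z))=h(z)R_Q(z)$ for $\deg h\le r+1$. In particular $F=QR_Q$, and
$$\nu(Y_+)=-\kappa F(y)(1,y)+\mathcal E,$$
$$\mathcal E=2y\,Q'(y)R_Q(y)\,(1,y)+F(y)(0,y)+\frac1{2\pi i}\oint_{\partial W_3}e(z)F(z)(1,z)\,dz .$$
Consequently
$$\nu(Y)=-\kappa\big[F(y)(1,y)+\tilde F(y)(y,1)\big]+\mathcal E+\tilde{\mathcal E},\tag{12}$$
where $\tilde{\mathcal E}$ is the image of $\mathcal E$ under reversal, with its components exchanged.

Measure vectors by $|v|_*=|v_1|+|v_2|+|v_1-v_2|/\delta$. Then $|v\wedge v'|\le\delta|v|_*|v'|_*$, and $|(1,z)|_*\preceq1$ on $W_3$. We claim that
$$\langle|\mathcal E|_*^2\rangle_w\preceq\delta^{-2}\mathcal M_3+1 .\tag{13}$$
The contour has length $\preceq\delta$, and $e\preceq\delta^{-2}$ on it. So only the term $Q'R_Q$ needs an argument.

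Outside $\mathcal B$, regard $Q/\|Q\|$ as a function of $u$ in the unit disc. Factor it as a Blaschke product with zeros $u_j$, times a zero-free function $O$ bounded by 1. Then
$$\sum(1-|u_j|)\le\lambda^2,\qquad|O'/O|\le2\lambda^2/(1-|u|)^2 .$$
At most $\lambda^6$ of the zeros have $|u_j|\le1-\lambda^{-4}$. Hence some circle $|u|=\mathrm{const}$ between $\partial W_2$ and $\partial W_3$ has distance at least $\lambda^{-C}$ from all $u_j$. On this circle $Q'(z)/Q(z)\preceq1/\delta$. The maximum principle for the analytic function $Q'R_Q=FQ'/Q$ gives
$$Q'(y)R_Q(y)\preceq\delta^{-1}\max\nolimits_{W_3}|F| .$$
On $\mathcal B$ we use the crude bound
$$|F|+|Q'R_Q|\le p^C\|Q\|^2Z\qquad\text{on }W(1-\lambda^{-4}),\tag{14}$$
which follows from $|L_g(f)|\le C\|f\|_{C^2(\mathbb T)}Z$. Theorem 4 then proves (13).

Insert (11) and (12) in (10), and use the invariance of the bracket under reversal. Up to an error $\preceq\mathcal M_3+1$, the left side of (10) equals
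$$-2\kappa\big[(y-x)G_w(x,y)+(1-xy)\langle F(x)\tilde F(y)\rangle_w\big].$$
The first term is antisymmetric in $x,y$. The second is symmetric, again by reversal. Taking antisymmetric parts,
$$\kappa(y-x)G_w(x,y)-\int(\sigma_y\sigma_x'-\sigma_x\sigma_y')\,m_w\,d\mu\ \preceq\ \mathcal M_3+1 .\tag{15}$$

It remains to bound $\mathcal M_3$. By Theorem 4 the integral in (15) is $\preceq p\delta^{-2}$. Take $x\in W_1$ and $y\in\partial W_2$, divide by $\kappa(y-x)$, and apply the maximum principle in $y$. This gives $G_w\preceq\delta^{-3}+\mathcal M_3/M$ on $W_1\times W_1$. Since $G_w(z,\bar z)=\langle|F(z)|^2\rangle_w$, Cauchy's formula on $\partial W_1$ yields
$$\mathcal M_0\preceq\delta^{-3}+\mathcal M_3/M .$$
Now apply Hadamard's three circles theorem between $W_0$ and $W(1-\lambda^{-4})$, followed by Hölder's inequality, (14) and Theorem 4. For some $\eta=O(\lambda^{-2})$,
$$\mathcal M_3\le\mathcal M_0^{1-\eta}p^{C\eta}\le2(1+\mathcal M_0).$$
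By (8), the last two inequalities imply $\mathcal M_3\preceq\delta^{-3}$. Together with (15), this proves both claims. $\Box$

**Theorem 6.** *Fix $\rho<1$. Let $g$ be a filter with at most two factors and all $z_j\in W(\rho)$. Put $\Gamma(t)=t/\sinh t$. Then, uniformly in $g$ and in $x,y\in W(\rho)$,*
$$(y-x)G_w(x,y)=-\frac{\Gamma'(t-s)}{\pi^2(1-x^2)(1-y^2)}+o(\delta^{-2}),\qquad s=\log\frac{1+x}{1-x},\quad t=\log\frac{1+y}{1-y}.$$

*Proof.* We first identify $m_w$. Fix $K$, and let $\psi_0$ have compact support in $(0,\min(\pi,K\delta))$, with $|\psi_0^{(j)}|\le K\delta^{-j}$ for $j\le2$. We claim that
$$\int_0^\pi\psi_0\Big(m_w-\frac p{4\pi}\Big)d\theta=o(M).\tag{16}$$

Put $\psi(z)=\psi_0(\arg z)\,\psi_1(\delta^{-1}\log|z|)$, where $\psi_1$ is a fixed smooth function supported in $(-1,1)$ with $\psi_1(0)=1$. The support of $\psi$ lies in the upper half plane, within distance $O(\delta)$ of 1. Also $|\nabla\psi|=O(\delta^{-1})$ and $|\Delta\psi|=O(\delta^{-2})$.

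Apply (3) and (6) to the denominator of degree $r+2$ for the filter $g/\pi_{x_0}$. After an integration by parts,
$$\int d\psi\wedge\alpha=\frac p{2\pi}\int_0^\pi\psi_0\,d\theta+O(\lambda),\qquad\alpha=-2\Re\Big(dz\int\sigma_z\,m_{w_z}\,d\mu\Big),$$
where $w_z=w|\pi_z/\pi_{x_0}|^2$. Let $\alpha_0$ be the form obtained by replacing $m_{w_z}$ with $m_w$. Then $\alpha_0=-\int m_w\,d_z\arg\pi_z\,d\mu$. As a distribution in $z$, $d\,d\arg\pi_z(e^{i\theta})$ has mass $2\pi$ at $e^{i\theta}$ and mass $-2\pi$ at $e^{-i\theta}$. Since $m_w$ is odd,
$$\int d\psi\wedge\alpha_0=2\int_0^\pi\psi_0\,m_w\,d\theta .$$

To compare the two forms, let $z\in W$ and join $x_0$ to $z$ by a segment $z_t$, $0\le t\le1$. Apply (7) to $g_t=g\pi_{z_t}/\pi_{x_0}$. We have $\dot z_t\preceq\delta$. By (5), (11) and Theorem 5, the right side of (7) is $\preceq\delta\cdot\delta\cdot\delta^{-3}$. Hence $|\alpha-\alpha_0|\preceq1/\delta$ on $W$.

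The same bound holds when $1/z\in W$, because $\sigma_z=z^{-2}\sigma_{1/z}$ and $w_z$ is proportional to $w_{1/z}$. These two regions contribute $\preceq1$ to $\int d\psi\wedge(\alpha-\alpha_0)$.

The rest of the support of $\psi$ lies in the strip $|\log|z||\le\delta\lambda^{-2}$. There Theorem 4 gives $|\alpha|+|\alpha_0|\le Cp\log(1/|1-|z||)$, so the strip contributes $O(M/\lambda)$. This proves (16).

Now let $\chi=\delta^3(\sigma_y\sigma_x'-\sigma_x\sigma_y')$. This function is odd, and $|\chi^{(j)}|\le C\delta^{-j}(1+|\theta|/\delta)^{-3}$ for $j\le2$. Cut it off smoothly within distance $\epsilon\delta$ of $0$ and $\pi$, and for $\theta>\delta/\epsilon$. Since $|m_w|\le Cp$, this changes $\int\chi m_w$ by $O(\epsilon M)$. Apply (16), and then let $\epsilon\to0$. Theorem 5 and an integration by parts give
$$(y-x)G_w(x,y)=\frac1{2\pi^2}\int_0^\pi\sigma_y\sigma_x'\,d\theta+o(\delta^{-2}).$$

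For real $x$, the substitution $\tan(\theta/2)=e^{-\tau}$ gives $\sigma_x=1/((1-x^2)\cosh(\tau-s))$. So for real $x,y$,
$$(1-x^2)(1-y^2)\int_0^\pi\sigma_y\sigma_x'\,d\theta=\frac\partial{\partial s}\int_{\mathbb R}\frac{d\tau}{\cosh(\tau-s)\cosh(\tau-t)}=-2\Gamma'(t-s).$$
This identity extends analytically to $|x|,|y|<1$. $\Box$

We parametrize $(-1,1)$ by $s=\log\frac{1+x}{1-x}-\log\frac{1+x_0}{1-x_0}$.

**Theorem 7.** *For every fixed bounded interval $I$ of the variable $s$, the expected number of nodes in $I$ tends to $|I|/\pi^2$, uniformly in $x_0$ satisfying (8).*

*Proof.* Let $q$ be the denominator of $L$, and for $-1<x<1$ put
$$R(x)=L\Big(\frac q{\xi-x}\Big),\qquad\Phi(x)=q(x)R(x)=L\Big(\frac{q^2}{\xi-x}\Big).$$
Almost surely the zeros of $\Phi$ are simple. Indeed, $q$ has simple zeros for generic data. A common zero $x$ of $q$ and $R$ would put $q/(\xi-x)$ in the kernel of $U_0$. Finally, $R/q$ equals $a_{-1}$ plus a function independent of $a_{-1}$, so its zeros are simple by Sard's theorem. Also, a given point is almost surely not a zero.

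Give the zeros of $q$ the type $+1$ and the zeros of $R$ the type $-1$. Let $N^\pm(I)$ be the number of zeros of each type in $I$, and $S^\pm(I)$ the sum of $\operatorname{sgn}\Phi'$ over them. With $\varepsilon=\operatorname{sgn}\Phi$,
$$(S^++S^-)([a,b])=\tfrac12\big(\varepsilon(b)-\varepsilon(a)\big).\tag{17}$$

Let $x\ne y$ and $i,j\in\{\pm1\}$. Write $g=(\xi-x)^i(\xi-y)^j=g_+/g_-$ in lowest terms, and take $r=p-\deg g_+$. The functions $h/g_-$ with $\deg h\le r+1$ span the polynomials of degree less than $p$ together with the partial fractions of $1/g_-$. Thus (4) holds for $L_g$ exactly when $g_+Q$ is proportional to $q$ and $R$ vanishes at the zeros of $g_-$. So $x$ and $y$ are zeros of types $i$ and $j$ exactly when the moments of $L_g$ lie in $V\cup V'$.

At such a pair, normalize $Q$ by $q=g_+Q$. Then $q^2=g(\xi-x)(\xi-y)Q^2$, and
$$\Phi'(x)=L_g\Big(Q^2\,\frac{\xi-y}{\xi-x}\Big)=(x-y)F(x),\qquad\Phi'(y)=(y-x)F(y).$$
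By (5), the Kac–Rice Jacobian has modulus $|(y-x)F(x)F(y)|$. The intensity of such pairs, weighted by $\operatorname{sgn}(\Phi'(x)\Phi'(y))$, is therefore $-|y-x|\,G_w(x,y)$ for each of the four choices of types. For fixed $p$ the unweighted intensity is locally bounded, so the counts have finite second moments.

Since $dx=(1-x^2)\,ds/2$, Theorem 6 gives, for fixed bounded intervals $I,J$,
$$E[S^i(I)S^j(J)]=1_{i=j}\,E[N^i(I\cap J)]+\frac1{4\pi^2}\int_I\int_J\Gamma'(|t-s|)\,dt\,ds+o(1).\tag{18}$$

Take $I=J=[a,b]$ and sum over the types. By (17) and $\int_0^\infty\Gamma=\pi^2/4$,
$$E[\varepsilon(a)\varepsilon(b)]=c(b-a)-2D(a,b)+o(1),\tag{19}$$
where
$$c(\ell)=\frac4{\pi^2}\int_\ell^\infty\Gamma,\qquad D(a,b)=E\big[(N^++N^-)([a,b])\big]-\frac{2(b-a)}{\pi^2}.$$
The function $D$ is additive over intervals, and $|D|\le1+o(1)$ by (19). In particular, (18) shows that $E[S^+(I)^2]$ stays bounded.

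Fix a large integer $k$ with $I\subset(-k,k)$. For large $p$, the $3k^2$ numbers $D(0,lk)$, $1\le l\le3k^2$, lie in $[-\frac32,\frac32]$. Hence $k$ of them lie in an interval of length $1/k$. Let $t_1,\dots,t_k$ be the corresponding points $lk$. They may depend on $p$ and $x_0$, but they belong to a fixed finite set. So (19) gives
$$E\Big(\frac1k\sum_l\varepsilon(t_l)\Big)^2\le\frac3k+c(k)+o(1).$$
In the same way choose $t_1',\dots,t_k'\le-k$ satisfying the same bound.

By (17) and (18) with $J=[t_l',t_l]$,
$$\tfrac12E\big[S^+(I)(\varepsilon(t_l)-\varepsilon(t_l'))\big]=E[N^+(I)]-\frac{|I|}{\pi^2}+\frac1{2\pi^2}\int_I\big(\Gamma(t_l-s)+\Gamma(s-t_l')\big)ds+o(1).$$
Average over $l$, let $p\to\infty$, and then let $k\to\infty$. The left side tends to zero by the Cauchy–Schwarz inequality. The integral tends to zero as well. Hence $E[N^+(I)]\to|I|/\pi^2$. $\Box$

**Theorem 8.** *For each even $n=2p$, let $(a_0,\dots,a_{n-1})$ be a real spherical vector that is almost surely nonzero. Then the following hold as $n\to\infty$.*

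*(a) $E[N_n]=\big(4/\pi^2+o(1)\big)\log n$.*

*(b) For every compact interval $I\subset\mathbb R\setminus\{-1,1\}$, the expected number of nodes in $I$ tends to*
$$\frac2{\pi^2}\int_I\frac{dx}{|1-x^2|}.$$

*(c) Off the real axis, $p\,h_n$ has a density with respect to area. It converges locally uniformly on $\mathbb C\setminus(\mathbb R\cup\mathbb T)$ to*
$$\frac2{\pi^2|1-z^2|^2}\cdot\frac{\sin\vartheta-\vartheta\cos\vartheta}{\sin^2\vartheta},\qquad\vartheta=2\arctan\frac{2|\Im z|}{|1-|z|^2|}.$$

*Proof.* The law of the nodes is invariant under conjugation, under $z\mapsto1/z$ (by reversal), and under $z\mapsto-z$ (by $a_k\mapsto(-1)^ka_k$). The stated limit measures have the same invariances.

For (a), it is enough to count the nodes in $[0,1]$. Divide the range $0\le\log\frac{1+x}{1-x}\le\lfloor\lambda-\lambda^{1/3}\rfloor$ into unit intervals. Their endpoints satisfy (8), so by Theorem 7 they contribute $(1/\pi^2+o(1))\lambda$ in total. By Theorem 2 the remainder of $[0,1]$ contributes $O(\lambda^{2/3})$. Multiplying by four gives (a).

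Part (b) is Theorem 7 with $x_0=0$.

For (c), let $|z|<1$ and $\Im z>0$. By (6) with $g=1$ and $r=p-2$, the density is $2i(\bar z-z)G_{|\pi_z|^2}(z,\bar z)$. Apply Theorem 6 with $x_0=0$. Here $t-s=-i\vartheta$ and $\Gamma'(-i\vartheta)=i\frac d{d\vartheta}(\vartheta/\sin\vartheta)$, which gives the formula. $\Box$

Near a point of $\mathbb T$ other than $\pm1$, the limit in (c) behaves like $1/(2\pi(1-|z|^2)^2)$. This is one half of the corresponding density for Kac polynomials. On the real axis the Kac density is $1/(\pi|1-x^2|)$, so the ratio there is $2/\pi$ instead.

## 2. Numerical examples

By Theorem 8(b), the expected number of real nodes in $[-x,x]$, for $0<x<1$, tends to $\frac2{\pi^2}\log\frac{1+x}{1-x}$. This is about $0.223$ for $x=0.5$ and $0.597$ for $x=0.9$. The expected number of strongly damped real components due to noise alone therefore does not vanish as the record grows.

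The exact identity (6) can be checked for $n=4$, where $r=0$ and $V=\{0\}$. For real $x$ and $w=|\xi-x|^4$ we find
$$\det\Sigma=A(x):=(1+x^2)^4+4x^4,\qquad m_w=\frac{w\sin\theta}{2\pi\sqrt{A(x)}}.$$
Stokes' theorem on the upper half plane gives
$$E[N_4]=2-\frac1\pi\int_{\mathbb R}\frac{1+x^2}{\sqrt{A(x)}}\,dx .$$

On the other hand, the two nodes are real exactly when the cubic $a_0+3a_1x+3a_2x^2+a_3x^3$ has only one real root. Kac's formula for this Gaussian cubic gives
$$E[N_4]=3-\frac3\pi\int_{\mathbb R}\frac{\sqrt{A(x)}}{1+9x^2+9x^4+x^6}\,dx .$$
Substituting $x=\tan\tau$ and expanding the square roots in series, both expressions evaluate to $1.0414$ to four decimal places.
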